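\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\bf Confidence Bands for Binary Classification\\ at the Price of Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper asks how tightly the regression function of binary classification, and hence the probability of misclassification, can be bounded at all inputs simultaneously. For an arbitrary model class we construct a non-asymptotic, distribution-free confidence band. In mean square, and up to logarithmic factors, its width is at most the error of {\em estimating} a function from the class of pointwise suprema and infima of the models, locally around the true function. Thus, for every class closed under suprema and infima, such as the monotone functions on any partial order or the Lipschitz functions on any metric space, simultaneous bands are as accurate as optimal point-estimates. If only the Bayes classifier is modelled, we determine the optimal size of the confidence regions for every class of classifiers and every input sequence.
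\end{abstract}

\section{Introduction}

In binary classification the {\em regression function}, $f_*(x)\doteq\EE[\,Y\,|\,X=x\,]$, determines both the optimal decision at input $x$ and the probability that this decision is wrong. Anyone who acts on an individual prediction would like guaranteed bounds on that probability.

Cs\'aji and Tam\'as \cite{source} built confidence regions for $f_*$ by ranking the observed labels among labels resampled from a candidate model. Their regions have exact coverage for any model class, and they pointed out that a region yields confidence sets for the misclassification probabilities. They later obtained regions that shrink in $L_2$ if the pseudo-dimension is finite \cite{tamas}. This leaves open the width of the induced {\em band}, that is, the range of values the region allows at each input.

The two sizes can be very different. Let the models be the zero function and the functions that equal $1/2$ at a single point and zero elsewhere. At $n$ distinct inputs the zero estimate has mean squared error at most $1/(4n)$. However, a spike affects only one label and cannot be ruled out, so every valid band has a width of constant order. For the class of all functions, Barber \cite{barber} proved that even intervals with marginal coverage cannot shrink.

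Positive results rely on specific structure. For convex classes, intervals at a single point are governed by moduli of continuity \cite{donoho,cailow}. Bands and intervals are available for monotone functions of one variable \cite{dumbgen,yang,dimitriadis} and of several variables \cite{deng}. Confidence sets for a level set of $f_*$ were studied for H\"older and monotone functions \cite{reeve,muller}, and the set of inputs left undecided by near-optimal classifiers was bounded by the disagreement coefficient \cite{gelbhart}. Point estimation, in contrast, has a general theory based on metric entropy \cite{birge}. We know of no counterpart for the mean squared width of bands.

In this paper we reduce bands to point estimation. The key object is the class of {\em envelopes}: the pointwise suprema and infima of sets of models. Up to logarithmic factors, we prove the following.
\begin{itemize}
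\item For every model class there is a confidence region whose band is no wider than the local estimation error of the envelope class at $f_*$ (Theorems \ref{thm:band} and \ref{thm:opt}). If the class contains its envelopes, then being correct at {\em every} input costs nothing compared to being close {\em on average}.
\item If only the sign of $f_*$ is modelled, then the optimal regret of a confidence region equals the Rademacher complexity of the envelopes, for every class and every input sequence (Theorem \ref{thm:sign}). In particular, certifying the decisions of a linear classifier suffers from the curse of dimensionality.
\end{itemize}

Our main tool is inspired by Gilmer's entropy method for union-closed families \cite{gilmer}, and by its use in sparsification by Brakensiek and Guruswami \cite{bg}. They bound the entropy of a sparse random set by that of a union of its independent copies. We prove a lossy, real-valued version of this principle and apply it to the tails of a posterior distribution. As in \cite{evans}, frequentist guarantees then come from a minimax argument.

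\section{Preliminaries}

\subsection{Confidence Regions and Bands}

We observe $\{(x_j,y_j)\}_{j=1}^n$, where $n\ge2$, $x_j\in\BX$ and $y_j\in\{+1,-1\}$. Given the inputs, the labels are independent with means $f_*(x_j)$. The inputs are arbitrary and fixed, unless we say that they are i.i.d.\ with distribution $P$. In the latter case we assume, as usual, that the arising suprema and decision rules are measurable.

We fix $\alpha\in(0,1/4]$ and put $\ell\doteq\log(n/\alpha)$. Notation $A\lesssim B$ means $A\le CB$ with a universal constant $C$. Further, $\|\cdot\|$ is the unnormalized Euclidean norm, $\|\cdot\|_J$ is its restriction to the coordinates in $J$, $B(v,r)$ is a closed ball, and $t_+\doteq\max(t,0)$.

Let $\CF$ be a class of $\BX\to[-1,1]$ functions. A possibly randomized region $\widehat\CF\subseteq\CF$ is {\em honest} if $\PP(f_*\in\widehat\CF)\ge1-\alpha$ for all $f_*\in\CF$. Its {\em width} is
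\[
w(x)\,\doteq\,\sup_{f\in\widehat\CF}f(x)-\inf_{f\in\widehat\CF}f(x),
\]
with $w\doteq0$ if the region is empty. If $f_*\in\widehat\CF$, then the band between this infimum and supremum contains $f_*(x)$ for all $x\in\BX$. It therefore also bounds the misclassification probability $(1-g(x)f_*(x))/2$ of any classifier $g$ at any input.

\subsection{Envelopes and Entropy}

Let $\CF^\vee$ and $\CF^\wedge$ consist of the pointwise suprema and infima, respectively, of the nonempty subsets of $\CF$. The {\em envelope class} is $\overline\CF\doteq\CF^\vee\cup\CF^\wedge$, and we call $\CF$ a {\em lattice} if $\overline\CF=\CF$. The same notation is used for sets of vectors. We write $\CF_x\doteq\{(f(x_1),\dots,f(x_n)):f\in\CF\}$.

For $\CV\subseteq\RR^n$, let $H(\CV,r)$ be the logarithm of the least number of cells in a partition of $\CV$ into sets of diameter at most $r$. It does not increase if we pass to a subset or apply a $1$-Lipschitz map, such as a coordinate projection. The {\em Rademacher complexity} is $\CR(\CV)\doteq\EE\sup_{u\in\CV}\ip{\zeta}{u}$, where $\zeta$ has independent fair signs. By Sudakov's minoration and the comparison of Gaussian and Rademacher averages \cite{lt}, for a standard Gaussian vector $G$,
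\begin{equation}\label{eq:sudakov}
r\sqrt{H(\CV,r)}\;\lesssim\;\EE\sup_{u\in\CV}\ip{G}{u}\;\lesssim\;\sqrt{\ell}\;\CR(\CV).
\end{equation}

\subsection{Information Inequalities}

We use some standard facts on mutual information $\MI$ and Kullback--Leibler divergence \cite{cover}:
\begin{enumerate}
\item[(F1)] If $A_1,\dots,A_M$ are independent, then $\sum_i\MI(A_i;Q)\le\MI(A_1,\dots,A_M;Q)$. If they are conditionally independent given $Q$, then the reverse inequality holds.
\item[(F2)] The divergence of a label with mean $u$ from one with mean $v$ is at most $(u-v)^2/(1-v^2)$.
\item[(F3)] (Fano) If $N$ distributions have divergence at most $D$ from a common one, and they can be identified with average error probability $\beta$, then $(1-\beta)\log N\le D+h_2(\beta)$, where $h_2\le\log 2$ is the binary entropy.
\end{enumerate}
The next lemma is a form of an inequality of Russo and Zou \cite{russo}.

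\begin{lemma}\label{lem:info}
Let $A,\xi,\varepsilon$ take finitely many values. Assume that, given $A$, the coordinates of the vector $\varepsilon$ are independent and centered, and each lies in an interval of length $2$. Then, for any vector $u=u(A,\xi)$,
\[
\EE\ip{\varepsilon}{u}\,\le\,\sqrt{2\,\MI(\varepsilon;\xi\,|\,A)\;\EE\|u\|^2}.
\]
\end{lemma}
\begin{proof}
If $\varepsilon$ and $\xi$ were conditionally independent given $A$, Hoeffding's lemma would give $\EE\exp(s\ip{\varepsilon}{u}-s^2\|u\|^2/2)\le1$ for $s>0$. Hence, by the Donsker--Varadhan formula, under the actual distribution $s\,\EE\ip{\varepsilon}{u}-s^2\,\EE\|u\|^2/2\le\MI(\varepsilon;\xi\,|\,A)$. It remains to optimize in $s$.
\end{proof}

\section{Posterior Resampling Framework}

In this section we build bands on an index set $J\subseteq[n]\doteq\{1,\dots,n\}$. Let $\CV\subseteq[-1,1]^J$ be nonempty. The parameter is a pair $\theta=(v,\mu)$, where $v\in\CV$ is the vector to be covered and $\mu\in[-1,1]^J$ is the mean of the labels. We treat two models together:
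\begin{itemize}
\item in the {\em regression model}, $\mu=v$;
\item in the {\em sign model}, $\CV\subseteq\{+1,-1\}^J$, and $\mu$ is only required to satisfy $\mu_jv_j\ge0$.
\end{itemize}
A band is a pair of vectors $a,b\in[-1,1]^J$, with entries $\pm1$ in the sign model. We do not require $a\le b$. Its loss in the two models is, respectively,
\[
\CL(a,b)\doteq\sum_j\big[(b_j-v_j)_+^2+(v_j-a_j)_+^2\big],\qquad
\CL(a,b)\doteq\frac12\sum_j|\mu_j|\big[(b_j-v_j)_++(v_j-a_j)_+\big].
\]
In the regression model, $\|(b-a)_+\|^2\le2\CL(a,b)$ for all $v$. We abbreviate
\[
H(r)\doteq H(\overline\CV,r),\qquad\sigma\doteq\sup_{r>0}r\sqrt{H(r)},\qquad\delta\doteq\alpha/n^2,\qquad T\doteq\lceil\log_2(4n/\delta)\rceil\lesssim\ell.
\]

The core idea is to give $\theta$ a prior and to follow the posterior quantiles of $v$. Each new batch of labels will halve the tail probabilities, at a cost that does not grow as these probabilities become small. The prior is removed at the end.

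\subsection{Compressing Sparse Vectors}

The part of $v$ lying beyond a high quantile is sparse. We show that if its sparsity is $p$, then both the information needed to describe it and the error of the description are about $p$ times those of an envelope.

\begin{lemma}\label{lem:compress}
Let $p\in[2^{-T},1]$ and $r\ge0$. Let $\phi$ take finitely many values in $[0,2]^J$, with $\PP(\phi_j>0)\le p$ for all $j$. Let $\CU$ be the set of coordinatewise maxima of nonempty sets of its values. Then there is a randomized function $\tilde\phi$ of $\phi$, taking finitely many values, such that
\[
\MI(\phi;\tilde\phi)\lesssim p\,\ell\,H(\CU,r),\qquad\EE\|\tilde\phi-\phi\|^2\lesssim p\,r^2+p^2/n,\qquad\max_j\PP(\tilde\phi_j\ne\phi_j)\lesssim p.
\]
\end{lemma}
\begin{proof}
Fix a partition of $\CU$ attaining $H(\CU,r)$. If $p>1/16$, let $\tilde\phi$ be a fixed representative of the cell of $\phi$.

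Otherwise, put $M\doteq\lfloor1/(16p)\rfloor\ge1/(32p)$. Let $\phi^1=\phi,\phi^2,\dots,\phi^M$ be i.i.d., let $\Phi$ be their coordinatewise maximum, and let $Q$ be the cell of $\Phi$. Using only $Q$, draw $\widehat\Phi$ from the conditional distribution of $\Phi$ given $Q$. Then $\widehat\Phi$ has the same distribution as $\Phi$, and $\|\widehat\Phi-\Phi\|\le r$.

Repeat this experiment $L$ times, keeping $\phi$ and redrawing everything else, where $L\lesssim\ell$ is the least odd integer with $e^{-L/15}\le p^2/n^2$. Let $\tilde\phi$ be the coordinatewise median of the $L$ versions of $\widehat\Phi$. By (F1), symmetry and data processing,
\[
\MI(\phi;\tilde\phi)\,\le\,L\,\MI(\phi^1;Q)\,\le\,L\,H(\CU,r)/M,
\]
which is the first claim.

Now fix $j$ and $\gamma\ge0$, and let $E\doteq\{|\widehat\Phi_j-\Phi_j|>\gamma\}$. On $E$ at least one of $\widehat\Phi_j,\Phi_j$ is positive, so $\PP(E)\le2Mp\le1/8$. Put $\pi_i\doteq\PP(E\,|\,\phi^i)$. The variables $\pi_i-\PP(E)$ are the projections of the indicator of $E$ onto $M$ mutually orthogonal subspaces of $L_2$, and they have equal norms. Hence $\mathrm{Var}(\pi_1)\le\PP(E)/M$, and Chebyshev's inequality gives $\PP(\pi_1>1/4)\le64\,\PP(E)/M$.

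We have $\Phi_j=\phi_j$ unless $\phi^i_j>0$ for some $i\ge2$. Therefore, if $\pi_1\le1/4$, then
\[
\PP\big(|\widehat\Phi_j-\phi_j|>\gamma\;\big|\;\phi\big)\,\le\,1/4+1/16\,=\,5/16.
\]
The median deviates from $\phi_j$ by more than $\gamma$ only if more than half of the versions do. By Hoeffding's inequality this has conditional probability at most $e^{-2L(3/16)^2}\le e^{-L/15}$. Altogether,
\[
\PP\big(|\tilde\phi_j-\phi_j|>\gamma\big)\,\le\,\frac{64}{M}\,\PP\big(|\widehat\Phi_j-\Phi_j|>\gamma\big)+\frac{p^2}{n^2}.
\]
Taking $\gamma=0$ gives the third claim. Integrating against $2\gamma\,d\gamma$ on $(0,2)$ and summing over $j$ gives the second.
\end{proof}

\subsection{Halving the Tail Probabilities}

Let $\theta$ have a finitely supported prior, let $p\in[2^{-T},1]$, and let $(a,b)$ be a deterministic band with $\PP(v_j>b_j)\le p$ and $\PP(v_j<a_j)\le p$ for all $j$. Disclose each label independently with probability $q$. Put $Z_j\doteq y_j$ if label $j$ is disclosed, and $Z_j\doteq0$ otherwise. The updated band is
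\begin{equation}\label{eq:update}
\begin{aligned}
\hat b_j&\doteq\min\{u\in[-1,1]:\PP(v_j>u\,|\,Z)\le p/2\},\\
\hat a_j&\doteq\max\{u\in[-1,1]:\PP(v_j<u\,|\,Z)\le p/2\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:round}
In the regression model, for all $r\ge1$,
\[
\EE\CL(\hat a,\hat b)-\EE\CL(a,b)\;\lesssim\;q^{-2}\ell\,H(r)+r^2+r\sqrt{\EE\CL(a,b)}.
\]
In the sign model, $\EE\CL(\hat a,\hat b)-\EE\CL(a,b)\lesssim q^{-1}\ell^{3/2}\sigma$.
\end{lemma}
\begin{proof}
Let $\phi^+\doteq(v-b)_+$, $\phi^-\doteq(a-v)_+$ and $\phi\doteq\phi^+-\phi^-$. Resample a parameter $\theta'=(v',\mu')$ from the posterior, so that $\theta,\theta'$ are conditionally i.i.d.\ given $Z$. Primes mark the quantities belonging to $\theta'$. By symmetry,
\[
\Gamma\,\doteq\,\EE\ip{\mu-\mu'}{\phi-\phi'}\,=\,2\,\EE\ip{\mu}{\phi-\phi'}.
\]

{\em Step 1: the expected loss increases by at most $4\Gamma/p$.} Consider the upper edge at one coordinate, whose index we drop, and put $c\doteq\max(b,v)$. In both models
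\[
\tau\,\doteq\,(\mu'-\mu)\big((v'-b)_+-(v-b)_+\big)\,\ge\,0.
\]
The loss increases only if $\hat b>c$. In that case:
\begin{itemize}
\item in the regression model the increase is $(\hat b-v)^2-(c-v)^2\le2(\hat b-v)(\hat b-c)$, while $v'\ge\hat b$ implies $\tau=(v'-v)(v'-c)\ge(\hat b-v)(\hat b-c)$;
\item in the sign model $v=b=-1$, $\hat b=1$ and the increase is $|\mu|$, while $v'\ge\hat b$ implies $\tau\ge2|\mu|$.
\end{itemize}
The minimality of $\hat b$ gives $\PP(v'\ge\hat b\,|\,Z,\theta)\ge p/2$. Thus the increase is at most $(4/p)\,\EE[\tau\,|\,Z,\theta]$. The lower edge is symmetric, and summing over edges and coordinates proves the claim.

{\em Step 2: compression.} Maxima of values of $\phi^+$ have the form $(u-b)_+$ with $u\in\CV^\vee$. Maxima of values of $\phi^-$ have the form $(a-u)_+$ with $u\in\CV^\wedge$. Both maps are $1$-Lipschitz in $u$. Apply Lemma \ref{lem:compress} to $\phi^+$ and $\phi^-$ with independent randomizations, and subtract the results. By (F1), we get a randomized function $\tilde\phi$ of $\theta$ such that, with $\eta\doteq\tilde\phi-\phi$,
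\begin{equation}\label{eq:comp}
\MI(\theta;\tilde\phi)\lesssim p\,\ell\,H(r),\qquad\EE\|\eta\|^2\lesssim p\,r^2+p^2/n,\qquad\PP(\eta_j\ne0)\lesssim p.
\end{equation}
Let $\varepsilon\doteq Z-q\mu$. Given $(\theta,\tilde\phi)$, it satisfies the assumption of Lemma \ref{lem:info}. If $\xi$ is obtained from $\theta'$ by fresh randomization, then data processing gives
\begin{equation}\label{eq:dp}
\MI(\varepsilon;\xi\,|\,\theta,\tilde\phi)\,\le\,\MI(\theta';\xi).
\end{equation}

{\em Step 3: the regression model.} Generate $\tilde\phi'$ from $\theta'$ in the same way as $\tilde\phi$ from $\theta$. The pairs $(\theta,\tilde\phi)$ and $(\theta',\tilde\phi')$ are conditionally i.i.d.\ given $Z$, so $\EE\ip{Z}{\tilde\phi-\tilde\phi'}=0$. Using $Z=qv+\varepsilon$ and symmetry,
\begin{equation}\label{eq:gamma}
\Gamma/2\,=\,q^{-1}\,\EE\ip{\varepsilon}{\tilde\phi'-\tilde\phi}-\EE\ip{v-v'}{\eta}.
\end{equation}
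Put $\omega\doteq(b-a)_+$. As a function of $v_j$, the variable $\phi_j$ is nondecreasing and $2$-Lipschitz, and its slope is at least $1$ outside an interval of length $\omega_j$. Hence
\[
\EE\|\phi-\phi'\|^2\le2\Gamma,\qquad|v_j-v_j'|\le\omega_j+|\phi_j-\phi_j'|.
\]
By Lemma \ref{lem:info}, \eqref{eq:comp} and \eqref{eq:dp}, the first term of \eqref{eq:gamma} is at most a constant times $q^{-1}\sqrt{p\,\ell H(r)}\,(\sqrt\Gamma+r\sqrt p)$. For the second term we use that $\eta$ is sparse: $\EE|\eta_j|\lesssim(p\,\EE\eta_j^2)^{1/2}$. The Cauchy--Schwarz inequality then yields
\[
|\EE\ip{v-v'}{\eta}|\,\le\,\sum_j\omega_j\,\EE|\eta_j|+\EE\big[\|\phi-\phi'\|\,\|\eta\|\big]\,\lesssim\,p\,r\|\omega\|+r\sqrt{p\,\Gamma}.
\]
Solving the resulting quadratic inequality in $\sqrt\Gamma$ gives $\Gamma/p\lesssim q^{-2}\ell H(r)+r^2+r\|\omega\|$. As $\|\omega\|^2\le2\,\EE\CL(a,b)$, Step 1 completes this case.

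{\em Step 4: the sign model.} If $\CV$ has one element, then $\Gamma=0$. Otherwise $\log2\le H(0)=H(1)\le\sigma^2$, as distinct sign vectors are at distance at least $2$. From $\EE\ip{Z}{\phi-\phi'}=0$ and $\EE\ip{\varepsilon}{\phi}=0$ we get $q\Gamma/2=\EE\ip{\varepsilon}{\phi'}$. We bound this by chaining, in the information-theoretic form of \cite{asadi}.

Let $k\lesssim\ell$ be the least integer with $2^k\ge2\sqrt n$. Let $\xi_0,\dots,\xi_k$ be compressions of $\phi'$ as in Step 2, conditionally independent given $\theta'$, with $r=0$ for $\xi_0$ and $r=2^i$ for $\xi_i$, $i\ge1$. By \eqref{eq:comp} and (F1), for $1\le i\le k$,
\[
\MI(\theta';\xi_{i-1},\xi_i)\lesssim p\,\ell\,\sigma^24^{-i},\qquad\EE\|\xi_{i-1}-\xi_i\|^2\lesssim p\,4^i.
\]
Lemma \ref{lem:info} and \eqref{eq:dp} give $\EE\ip{\varepsilon}{\xi_{i-1}-\xi_i}\lesssim p\,\sigma\sqrt\ell$. As $H(2^k)=0$, the vector $\xi_k$ is independent of $\varepsilon$, so $\EE\ip{\varepsilon}{\xi_k}=0$. Finally, $\|\varepsilon\|\le2\sqrt n$ and $\EE\|\phi'-\xi_0\|^2\lesssim p^2/n$ imply $\EE\ip{\varepsilon}{\phi'-\xi_0}\lesssim p\lesssim p\,\sigma$. Summing these bounds gives $\Gamma/p\lesssim q^{-1}\ell^{3/2}\sigma$, and Step 1 applies again.
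\end{proof}

\subsection{Confidence Bands}

Let $\lambda\in(0,1/2]$, and let $S$ contain each index of $J$ independently with probability $\lambda$. A {\em rule} sees $S$ and the labels in $S$. It returns a possibly randomized band on $J\setminus S$, whose loss is summed over $J\setminus S$. The main abstract result involves no prior.

\begin{theorem}\label{thm:abstract}
In both models there is a rule such that, for every parameter $\theta$, we have $a\le v\le b$ on $J\setminus S$ with probability at least $1-\delta$, and
\[
\EE\CL(a,b)\;\lesssim\;
\begin{cases}
\lambda^{-2}\,\ell^4\,\inf_{r\ge1}\{r^2+H(r)\}&\text{in the regression model,}\\[1mm]
\lambda^{-1}\,\ell^{7/2}\,\sigma&\text{in the sign model.}
\end{cases}
\]
\end{theorem}
\begin{proof}
We may assume that $\CV$ has at least two elements. First, fix a finitely supported prior. Assign the indices of $S$ independently and uniformly to batches $S_1,\dots,S_T$, and let $V_t\doteq J\setminus(S_1\cup\dots\cup S_t)$. Start from $a^0\equiv1$ and $b^0\equiv-1$, which has zero loss. In round $t$ disclose $S_t$ and its labels, and define $(a^t,b^t)$ by \eqref{eq:update}, with $p=2^{1-t}$ and the current posterior.

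Given the earlier rounds and $\theta$, the labels in $V_{t-1}$ are still independent with means $\mu_j$. Each belongs to $S_t$ independently, with a common probability $q\ge\lambda/T$. Thus Lemma \ref{lem:round} applies conditionally on the earlier rounds, with index set $V_{t-1}$.

Let $\Lambda_t$ be the expected loss of $(a^t,b^t)$ on $V_t\subseteq V_{t-1}$. In the sign model $\Lambda_T\lesssim T^2\lambda^{-1}\ell^{3/2}\sigma$. In the regression model Jensen's inequality gives
\[
\Lambda_t-\Lambda_{t-1}\,\lesssim\,A+r\sqrt{\Lambda_{t-1}},\qquad A\doteq\lambda^{-2}T^2\ell\,H(r)+r^2.
\]
So $\Lambda_*\doteq\max_t\Lambda_t$ satisfies $\Lambda_*\lesssim TA+Tr\sqrt{\Lambda_*}$, that is, $\Lambda_*\lesssim TA+T^2r^2$. In both models $\Lambda_T\le\Lambda$, where $\Lambda>0$ is a universal multiple of the bound in the theorem. By \eqref{eq:update}, the final band misses $v$ somewhere with probability at most $2n2^{-T}\le\delta/2$.

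Now consider the risk
\[
\frac{\EE\,\CL(a,b)}{2\Lambda}+\frac{\PP(\text{the band misses }v)}{\delta}.
\]
We have shown that every finitely supported prior admits a rule with average risk at most $1$. A rule assigns a distribution on a compact set of bands to each of finitely many observations, so the rules form a convex, weakly compact set. The average risk is affine in the prior. It is affine and lower semicontinuous in the rule, since the bands missing $v$ form an open set. Under these conditions the minimum over rules and the supremum over priors can be exchanged, by Fan's minimax theorem \cite{fan}. Hence a single rule has risk at most $1$ for all $\theta$, which gives both claims.
\end{proof}

\section{Envelope-Based Constructions}

We now turn Theorem \ref{thm:abstract} into two confidence region constructions, and prove a lower bound for each.

\subsection{Algorithm I (Regression Function)}

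The idea of Algorithm I is to apply Theorem \ref{thm:abstract} repeatedly. Each band confines the remaining models, together with their envelopes, to a smaller neighborhood of $f_*$, which makes the next band narrower.

Let $K\doteq\lceil\log_2n\rceil$ and $\lambda\doteq1-2^{-1/K}$, so that $1/(2K)\le\lambda\le1/2$. Let $\CF_0\doteq\CF$, and let $J_0$ contain each index of $[n]$ independently with probability $1/2$. For $k=1,\dots,K$, apply the regression rule of Theorem \ref{thm:abstract} to the values of $\CF_{k-1}$ on $J_{k-1}$, with a fresh set $S$. It returns a band $(a,b)$ on $J_k\doteq J_{k-1}\setminus S$. Let
\[
\CF_k\,\doteq\,\{f\in\CF_{k-1}:a_j\le f(x_j)\le b_j\ \text{ for all }j\in J_k\}.
\]
An empty class stays empty. The confidence region is $\widehat\CF\doteq\CF_K$.

Its width is governed by the local entropy of the envelopes. Let $v$ be the vector of values of $f_*$, and let $\kappa\doteq C_0\ell^3$, where $C_0\ge32$ is a universal constant chosen in the proof below. The {\em critical radius} is
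\begin{equation}\label{eq:radius}
\varrho(f_*)\,\doteq\,\inf\big\{r_0\ge1:\;H\big(\overline\CF_x\cap B(v,\kappa r),\,r\big)\le r^2\ \text{ for all }r\ge r_0\big\}.
\end{equation}
Apart from the factor $\kappa$, this is the usual entropy condition of estimation theory \cite{birge}. In particular, $\varrho^2(f_*)\le r^2+H(\overline\CF_x,r)$ for all $r\ge1$.

\begin{theorem}\label{thm:band}
For every class $\CF$ and every input sequence, the region of Algorithm I is honest, and for every $f_*\in\CF$,
\[
\EE\bigg[\frac1n\sum_{j=1}^nw^2(x_j)\bigg]\;\lesssim\;\ell^6\,\frac{\varrho^2(f_*)}{n}.
\]
If the inputs are i.i.d.\ with an arbitrary unknown distribution $P$, then also $\EE\int w^2\,dP\lesssim\ell^6\,\EE[\varrho^2(f_*)]/n$.
\end{theorem}
\begin{proof}
The labels in $J_{k-1}$ are unused before stage $k$, so Theorem \ref{thm:abstract} applies conditionally on the past whenever $f_*\in\CF_{k-1}$. Hence $\PP(f_*\notin\widehat\CF)\le K\delta\le\alpha/n$. Write $\varrho\doteq\varrho(f_*)$.

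We first compare the norm on $J_K$ with the full norm, by showing that
\begin{equation}\label{eq:iso}
\Delta\,\doteq\,\sup_{u\in\overline\CF_x}\big(\|u-v\|^2-64\,\|u-v\|^2_{J_K}\big)_+\qquad\text{satisfies}\qquad\EE\Delta\lesssim\varrho^2.
\end{equation}
For $R\ge64\varrho$, consider the shell $\{u\in\overline\CF_x:R/2<\|u-v\|\le R\}$. By \eqref{eq:radius} it splits into at most $e^{R^2/1024}$ cells of diameter at most $R/32$. Choose a point $u_0$ in each cell. The set $J_K$ contains each index independently with probability $1/4$, so $\|u_0-v\|^2_{J_K}$ is a sum of independent terms in $[0,4]$, with mean above $R^2/16$. By Chernoff's bound it is below $R^2/32$ with probability at most $e^{-R^2/512}$. Thus, except with probability $e^{-R^2/1024}$, all $u$ in the shell satisfy
\[
\|u-v\|_{J_K}\,\ge\,R/\sqrt{32}-R/32\,\ge\,R/8,
\]
and then the shell does not contribute to $\Delta$. Summing over $R=2^i\cdot64\varrho$, $i\ge0$, gives $\EE\Delta\le(32\varrho)^2+\sum_RR^2e^{-R^2/1024}$, which proves \eqref{eq:iso}.

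If $f_*\in\CF_k$, let $D_k$ be the supremum of $\|u-v\|$ over the value vectors $u$ of the envelopes of $\CF_k$. Otherwise let $D_k\doteq0$. If $f_*\in\CF_k$, then $v$ and all these vectors lie in the band $(a,b)$ of stage $k$ on $J_k\supseteq J_K$. Therefore
\[
D_k^2\,\le\,64\,\|(b-a)_+\|^2\;\BI(f_*\in\CF_{k-1})+\Delta.
\]
If $f_*\in\CF_{k-1}$, then the value vectors of the envelopes of $\CF_{k-1}$ lie in $\overline\CF_x\cap B(v,\kappa r)$, where $r\doteq\max(2\varrho,D_{k-1}/\kappa)$. By \eqref{eq:radius} their entropy at scale $r$ is at most $r^2$, also after projection to $J_{k-1}$. So Theorem \ref{thm:abstract} bounds the conditional expectation of $\|(b-a)_+\|^2$ by a constant times $\ell^6r^2$. Together with \eqref{eq:iso},
\[
\EE D_k^2\,\le\,C_1\ell^6\big(\varrho^2+\EE D_{k-1}^2/\kappa^2\big),
\]
where $C_1$ does not depend on $C_0$. Choose $C_0^2\ge2C_1$. As $D_0^2\le4n$ and $2^K\ge n$, iteration gives $\EE D_K^2\le4+2C_1\ell^6\varrho^2$. The first bound follows from
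\[
\sum_jw^2(x_j)\,\le\,4D_K^2+4n\,\BI(f_*\notin\widehat\CF).
\]

Finally, the algorithm uses neither the labels nor the inputs outside $J_0$. For i.i.d.\ inputs, therefore, $\EE\sum_{j\notin J_0}w^2(x_j)=\EE\big[(n-|J_0|)\int w^2dP\big]$. Since $\PP(|J_0|>3n/4)\le e^{-n/8}\le8/n$ and $w\le2$, we obtain
\begin{equation}\label{eq:ghost}
\EE\int w^2\,dP\,\le\,\frac4n\,\EE\sum_{j=1}^nw^2(x_j)+\frac{32}{n},
\end{equation}
which gives the second bound, because $\varrho\ge1$.
\end{proof}

The coverage can be made {\em exact} without widening the band. Given the inputs, the coverage probability $\pi_f\ge1-\alpha$ under a model $f$ is determined by $f$. We can thus keep $f\in\widehat\CF$ only if an independent uniform variable is at most $(1-\alpha)/\pi_f$. Alternatively, $\widehat\CF$ can be intersected with any region of \cite{source}, which lowers the coverage of the latter by at most $\alpha/n$.

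We now show that the critical radius is also a lower bound for {\em estimating} an envelope near $f_*$.

\begin{theorem}\label{thm:opt}
Assume that $|f_*|\le1/2$ and $\varrho\doteq\varrho(f_*)\ge4$. Let each label be disclosed independently with probability $q\doteq1/(6\kappa^2)$. Then for every estimator $\hat u$ there is a mean vector $u\in\overline\CF_x\cap B(v,\kappa\varrho)$ under which
\[
\PP\big(\|\hat u-u\|>\varrho/8\big)\,\ge\,1/2.
\]
If $\overline\CF$ is convex, the same holds with all labels disclosed and with $\sqrt q\,\varrho/8$ in place of $\varrho/8$.
\end{theorem}
\begin{proof}
The inequality in \eqref{eq:radius} fails for some $r\in[\varrho/2,\varrho]$. Take a maximal subset of $\overline\CF_x\cap B(v,\kappa r)$ with pairwise distances above $r/2$. The balls of radius $r/2$ around its points form a cover, so it has more than $e^{r^2}$ points. By (F2), the distribution of the data under each of them has divergence at most $\frac43q\kappa^2r^2\le r^2/4$ from the one under $v$. As $r\ge2$, (F3) shows that any way of identifying the point errs with average probability at least $1/2$. An estimate within distance $\varrho/8\le r/4$ identifies it, which proves the first claim. In the convex case, replace each point $u$ by $v+\sqrt q\,(u-v)$. The divergence bound then holds with all labels disclosed.
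\end{proof}

If $\CF$ is a lattice, the alternatives of Theorem \ref{thm:opt} belong to $\CF$. So at every $f_*$ with $|f_*|\le1/2$, the mean squared width of Algorithm I is either $O(\ell^6/n)$, or at most $O(\ell^6)$ times the local minimax estimation risk based on a fraction of order $\ell^{-6}$ of the labels. For convex lattices the comparison holds with the full sample and the factor $O(\ell^{12})$. No honest band can improve on this local minimax benchmark, since its midpoint is an estimator.

\subsection{Algorithm II (Bayes Classifier)}

We now model only the sign of the regression function. Let $\CG$ be any class of classifiers $g:\BX\to\{+1,-1\}$. Call a pair $(g_*,f_*)$ {\em admissible} if $g_*\in\CG$ and $g_*f_*\ge0$. Thus $g_*$ is a Bayes classifier, while $|f_*|$ is arbitrary. A region $\widehat\CG\subseteq\CG$ is honest if it contains $g_*$ with probability at least $1-\alpha$ for every admissible pair. Its {\em regret} is
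\[
\int|f_*(x)|\;\BI\big(g(x)\ne g_*(x)\text{ for some }g\in\widehat\CG\,\big)\,\nu(dx),
\]
where $\nu$ is the empirical distribution of the inputs if they are fixed, and $\nu=P$ if they are i.i.d. This is the excess misclassification probability incurred if every decision left open by the region goes the wrong way. Requiring $f_*$ to be nowhere zero would change nothing below, as $f_*$ is the uniform limit of $(1-t)f_*+tg_*$ for $t\downarrow0$.

Algorithm II draws $J_0$ as before. It applies the sign rule of Theorem \ref{thm:abstract} once, with $\lambda=1/2$, to the values of $\CG$ on $J_0$. It returns the classifiers lying in the resulting band on $J_1\doteq J_0\setminus S$.

In this model the envelopes cannot be avoided by any method. Let $N(\CG^\vee,\epsilon)$ be the least number of closed balls of radius $\epsilon$, centered in $\CG^\vee$, that cover $\CG^\vee$ in the distance $\nu(u\ne u')$.

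\begin{lemma}\label{lem:lower}
Assume that an honest region has expected regret at most $m>0$ for every admissible pair. Then, for $128m\le\epsilon\le1$,
\[
\log N(\CG^\vee,\epsilon)\,\lesssim\,n\,m^2\log(2/\epsilon)/\epsilon,
\]
and the same holds for $\CG^\wedge$.
\end{lemma}
\begin{proof}
By symmetry it is enough to consider $\CG^\vee$. Identify $u\in\CG^\vee$ with the set $U\doteq\{u=1\}$. Let $f_U$ equal $0$ on $U$ and $-h$ elsewhere, where $h\doteq64m/\epsilon\le1/2$. Let $W$ be the set of inputs at which some member of the region equals $+1$.

For each $x\in U$ there is a $g\in\CG$ with $g\le u$ and $g(x)=1$, and the pair $(g,f_U)$ is admissible. Hence, under $f_U$, we have $\PP(x\in W)\ge3/4$ for all $x\in U$, while the regret bound gives $h\,\EE\nu(W\setminus U)\le m$.

Run the method on $L\doteq\lceil8\log(32/\epsilon)\rceil$ independent samples, and let $\widehat U$ contain the inputs that lie in at least half of the resulting sets $W$. By Hoeffding's and Markov's inequalities,
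\[
\EE\,\nu(\widehat U\triangle U)\,\le\,e^{-L/8}+2m/h\,\le\,\epsilon/16.
\]
So $\nu(\widehat U\triangle U)\le\epsilon/2$ with probability at least $7/8$.

Take $N\ge2$ members of $\CG^\vee$ with pairwise distances above $\epsilon$, in a ball of radius $2\epsilon$. From $\widehat U$ they can be identified with error probability at most $1/8$. By (F2), the distributions of the $L$ samples have divergence at most $D\doteq\frac83Lnh^2\epsilon$ from the one at the center. Since $h_2(1/8)<0.55\log2$, (F3) gives $\log N\le4D$. A maximal such family covers the ball, so each ball of radius $2\epsilon$ is covered by $e^{4D}$ balls of radius $\epsilon$, where $D\lesssim nm^2\log(2/\epsilon)/\epsilon$. Applying this at the scales $\epsilon,2\epsilon,4\epsilon,\dots$ below $1$ and summing the geometric series completes the proof.
\end{proof}

\begin{theorem}\label{thm:sign}
For any class $\CG$ and any fixed inputs, let $m_*$ be the infimum, over honest regions, of the largest expected regret over admissible pairs. Then
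\[
\ell^{-3/2}\,\frac{\CR(\overline\CG_x)}{n}\;\lesssim\;m_*\;\lesssim\;\ell^4\,\frac{\CR(\overline\CG_x)}{n},
\]
and Algorithm II attains the upper bound. For i.i.d.\ inputs its expected regret is $\lesssim(1+\ell^4\,\EE\CR(\overline\CG_x))/n$.
\end{theorem}
\begin{proof}
Algorithm II is honest by Theorem \ref{thm:abstract}. Let $v$ and $\mu$ be the value vectors of $g_*$ and $f_*$. For $u\in\overline\CG_x$, put $\Psi_J(u)\doteq\frac12\sum_{j\in J}\mu_j(v_j-u_j)$. If $u^+$ and $u^-$ are the value vectors of the supremum and infimum of $\widehat\CG\cup\{g_*\}$, then $n$ times the regret equals $\Psi_{[n]}(u^+)+\Psi_{[n]}(u^-)$.

By construction $\Psi_{J_1}(u^+)+\Psi_{J_1}(u^-)\le\CL(a,b)$, and Theorem \ref{thm:abstract} with \eqref{eq:sudakov} gives $\EE\CL(a,b)\lesssim\ell^4\CR(\overline\CG_x)$. The set $J_1$ contains each index independently with probability $1/4$, so symmetrization and contraction \cite{lt} yield
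\[
\EE\sup_{u\in\overline\CG_x}\big(\Psi_{[n]}(u)-4\Psi_{J_1}(u)\big)\,\lesssim\,\CR(\overline\CG_x).
\]
This proves the upper bound. The i.i.d.\ version follows exactly as in \eqref{eq:ghost}.

For the lower bound take any $m>m_*$, and let $\epsilon_i\doteq2^i\max(128m,1/(2n))$. Dudley's chaining bound \cite{lt}, stopped at scale $\epsilon_0$, states that
\[
\CR(\CG^\vee_x)\,\lesssim\,\lfloor n\epsilon_0\rfloor+\sum_{i\ge0:\;\epsilon_i<1}\sqrt{n\,\epsilon_i\log N(\CG^\vee,\epsilon_i)}.
\]
The first term is at most $128nm$. The sum has $O(\ell)$ terms, each $O(nm\sqrt\ell)$ by Lemma \ref{lem:lower}. The same holds for $\CG^\wedge$. The two classes have a common element, so $\CR(\overline\CG_x)\le\CR(\CG^\vee_x)+\CR(\CG^\wedge_x)\lesssim nm\,\ell^{3/2}$. Letting $m\downarrow m_*$ completes the proof.
\end{proof}

Lemma \ref{lem:lower} uses coverage at only one input at a time. Hence, in this model, certifying all decisions simultaneously costs at most logarithmic factors more than certifying each one separately.

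\section{Examples}

{\em Monotone and Lipschitz models.} Any family of constraints $f(x)\le\psi_{x,x'}(f(x'))$, with continuous nondecreasing functions $\psi_{x,x'}$, defines a lattice. This covers monotonicity on any partial order, any given modulus of continuity on any metric space, and their combinations. Restricting the values to a finite set gives non-convex lattices. Theorems \ref{thm:band} and \ref{thm:opt} apply to all of these and to all input sequences, even where the estimation rate itself is unknown.

For convex lattices, known adaptive risk bounds turn into bounds on bands. Let $s$ be the squared Gaussian width of the unit ball of the tangent cone of $\CF_x$ at $v$. By \eqref{eq:sudakov}, the entropy in \eqref{eq:radius} is $O(\kappa^2s)$, so the mean squared width is $O(\ell^{12}(1+s)/n)$. For monotone functions on totally ordered inputs, $s\le k\log(en/k)$ if $f_*$ takes $k$ values \cite{bellec}. For monotone functions on a regular grid of dimension $d\ge2$ and a constant $f_*$, $s$ is of order $n^{1-2/d}$ up to logarithmic factors \cite{hwcs}. The algorithm needs no knowledge of this structure. There is no conflict with the impossibility of adapting to extra smoothness \cite{low}, since the benchmark is the local complexity of the whole class $\CF$.

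\medskip
{\em Linear classifiers.} Let $P$ be uniform on the unit ball of $\RR^d$, with $d\ge3$ fixed, and let $\CG$ contain the classifiers that equal $+1$ exactly on a closed half-space. Empirical risk minimization has excess risk $O(n^{-1/2})$. However, $\CG^\wedge$ corresponds to all closed convex sets, and $\CG^\vee$ to complements of convex sets.

The entropy of the convex sets in the distance $P(U\triangle U')$ is of order $\epsilon^{-(d-1)/2}$, with or without bracketing \cite{dudley}. Their expected Rademacher complexity, divided by $n$, is $O(n^{-2/(d+1)}\log n)$ \cite{han}. Theorem \ref{thm:sign} therefore gives expected regret $O(\ell^5n^{-2/(d+1)})$. Conversely, apply Lemma \ref{lem:lower} with $\epsilon=n^{-2/(d+1)}$ and $n$ large. Either $m>\epsilon/128$, or $\epsilon^{-(d-1)/2}\le C_d\,nm^2\log(n)/\epsilon$. In both cases $m\ge c_d\,\epsilon/\sqrt{\log n}$, where the constants depend only on $d$. So the optimal regret is
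\[
n^{-2/(d+1)}
\]
up to logarithmic factors. Without assumptions on $|f_*|$, certifying the decisions of this parametric class has a nonparametric rate.

\section{Conclusions}

We studied the bands that confidence regions induce for the regression function of binary classification. The main idea was that the part of a posterior sample lying beyond a high quantile is sparse, and is therefore much easier to describe than an envelope. This allowed us to pass from accuracy on average to coverage at every input in logarithmically many steps.

For every model class, the resulting band is as narrow as the local estimation error of the envelopes, up to logarithmic factors, and this is optimal for lattices. If only the Bayes classifier is modelled, the envelopes determine the optimal regret for every class and every input sequence.

The results have three limitations. The rules come from a minimax argument, and we do not claim that they can be computed efficiently. The powers of the logarithm were not optimized. Finally, Theorem \ref{thm:band} need not be sharp outside lattices: linear regression models, for example, have narrow bands although their envelope class is large.

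\end{document}
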